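# SHORT VALIDITY PROOFS FOR OPTIMISATION OF A BICRITERION QUASI-CONCAVE FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give short proofs of the two theorems of Prasad, Aneja and Nair, which validate their algorithms for maximising and minimising an increasing quasi-concave function $g(c_1x,c_2x)$ under linear constraints. The two criteria are assumed bounded in the direction of optimisation. Each proof uses one separating line and the fact that a weighted sum is affine in its weight. For maximisation, $g$ is continuous and strictly increasing, with a non-zero gradient wherever the algorithm uses one, and the final segment is shown to contain every optimal outcome. For minimisation, neither continuity nor strict monotonicity is needed.

## 1. Introduction

Let $g:R^2\to R$ be (i) quasi-concave and (ii) non-decreasing in each argument. Let $K=\{x:Ax=b,\ x\ge 0\}$ be non-empty, and let $c_1,c_2$ be row vectors. Optimising $g(c_1x,c_2x)$ on $K$ amounts to optimising $g$ on the plane polyhedron
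$$Z=\{(c_1x,c_2x):x\in K\}.$$
Geoffrion [5] treated maximisation by parametric programming. Prasad, Aneja and Nair [9] gave algorithms for both maximisation and minimisation, built on the chord search of Aneja and Nair [1] (see also Eisner and Severance [4]). Their validity is the subject of Theorems 1 and 2 of [9], which rest on seven and six lemmas respectively. We prove both theorems from three short lemmas in all, keeping the numbering of problems, algorithms and theorems used in [9].

In Section 2, we treat maximisation. The algorithm has two rules for discarding part of the search region, and [9] justifies them separately. We show that both make the same test.

In Section 3, we treat minimisation. The proof in [9] examines every discarded piece of the efficient frontier. We instead find one weight that cannot have been discarded. The idea that a suitable weighted sum solves a quasi-concave minimisation problem is known; see Katoh and Ibaraki [7]. Following an interval around an unknown parameter is familiar from Megiddo [8] and from [9] itself. The saving here comes from choosing the weight so that it controls the algorithm's lower bounds as well.

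A *weight* is a number $t\in[0,1]$, and we write
$$\ell_t(z)=(1-t)z_1+tz_2 .$$
The multiplier of [9] is $\lambda=t/(1-t)\in[0,\infty]$. Since $\ell_t(u)$ is affine in $t$ for fixed $u\in R^2$, we have:

**(A)** *If $\ell_t(u)\ge0$ at two weights, then $\ell_t(u)\ge 0$ at every weight between them.*

The only outside results used are textbook facts [10]. Two disjoint convex sets in the plane can be weakly separated by a line. A point can be strictly separated from a closed convex set not containing it. A polyhedron without lines is the sum of its recession cone and the convex hull of its finitely many vertices.

The algorithms are stated in $Z$, with a preimage in $K$ carried along for each feasible point. The linear programs may return any optimal solution.

## 2. Maximisation of a Bicriterion Quasi-Concave Function

The first problem is
$$\text{Maximise } g(z)\quad\text{subject to } z\in Z. \tag{$P_2$}$$
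In this section $g$ is continuous and strictly increasing in each argument. We also make the two assumptions without which Steps 0 and 3 of the algorithm are undefined. Both coordinates are bounded above on $Z$, and $g$ is differentiable with non-zero gradient wherever Step 3 evaluates
$$\alpha=\frac{\partial g}{\partial z_2}\Big/\frac{\partial g}{\partial z_1}\in[0,\infty].$$

### Preliminary Results

**LEMMA 1.** *Let $t'<t''$, and let distinct points $z',z''$ maximise $\ell_{t'},\ell_{t''}$ on $Z$, respectively. Exactly one weight $t$, called their chord weight, satisfies $\ell_t(z')=\ell_t(z'')$. Unless both points are optimal for $\ell_t$, we have $t'<t<t''$. The same holds for minimisation.*

*Proof.* The affine function $t\mapsto\ell_t(z'-z'')$ is not identically zero and has weakly opposite signs at $t'$ and $t''$. So it has a unique zero, which lies in $[t',t'']$. If the zero is $t'$ or $t''$, one of the points is optimal there, and hence both are. ∎

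The next lemma is the usual supporting line property of an upper level set.

**LEMMA 2.** *For each point $\bar z$ there is a weight $s$ such that*
$$g(y)\ge g(\bar z)\ \Rightarrow\ \ell_s(y-\bar z)\ge0. \tag{1}$$
*If $g$ is differentiable at $\bar z$ with non-zero gradient, then $\alpha=s/(1-s)$ there.*

*Proof.* The convex set $\{y:g(y)\ge g(\bar z)\}$ misses the open quadrant $\{y:y_1<\bar z_1,\ y_2<\bar z_2\}$. A separating line must pass through $\bar z$ and have a non-negative normal, which gives (1). If $\ell_s(u)<0$, then (1) gives $g(\bar z+\varepsilon u)<g(\bar z)$ for all $\varepsilon>0$, so $\nabla g(\bar z)\cdot u\le0$. Hence the gradient is a non-negative multiple of $(1-s,s)$. ∎

### Algorithm 1

To *replace* $z^{(k)}$ means to set $z^{(k)}=\bar z$ and $t_k=\bar t$, and return to Step 1.

*Step 0:* Put $t_1=0$, $t_2=1$, and let $z^{(k)}$ maximise $\ell_{t_k}$ on $Z$ for $k=1,2$. Let $z^*$ be one of these points with the larger value of $g$. If the two points coincide, $z^*$ is optimal; stop.

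*Step 1:* Let $\bar t$ be the chord weight of $z^{(1)},z^{(2)}$, and let $\bar z$ maximise $\ell_{\bar t}$ on $Z$. Put $F_0=\ell_{\bar t}(z^{(1)})$ and $\bar F=\ell_{\bar t}(\bar z)$. If $\bar F=F_0$, go to Step 4.

*Step 2:* If $g(\bar z)\le g(z^*)$, replace whichever of $z^{(1)},z^{(2)}$ is not $z^*$.

*Step 3:* Otherwise put $z^*=\bar z$, and compare $\alpha$ at $\bar z$ with $\bar\lambda=\bar t/(1-\bar t)$. Replace $z^{(2)}$ if $\alpha<\bar\lambda$, and $z^{(1)}$ if $\alpha>\bar\lambda$. If $\alpha=\bar\lambda$, output $z^*$ and stop.

*Step 4:* Output a maximiser of $g$ on the segment $[z^{(1)},z^{(2)}]$ and stop.

### Validity of the Algorithm

When $\bar F>F_0$, the point $\bar z$ differs from $z^{(1)}$ and $z^{(2)}$, and Lemma 1 gives $t_1<\bar t<t_2$. So Lemma 1 applies at every entry to Step 1. At each entry, $z^*$ is one of $z^{(1)},z^{(2)}$.

**THEOREM 1.** *Under the assumptions of this section, if Step 1 finds $\bar F=F_0$, then $P_2$ has an optimal solution, and all its optimal solutions lie on $[z^{(1)},z^{(2)}]$.*

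*Proof.* Put $\delta(z)=z_2-z_1$, so that $\ell_t(z)=z_1+t\,\delta(z)$. We claim that at every entry to Step 1,
$$y\in Z,\ \ g(y)\ge g(z^*)\quad\Rightarrow\quad \delta(z^{(1)})\le\delta(y)\le\delta(z^{(2)}). \tag{2}$$
Initially $y_1\le z^{(1)}_1$, so $\delta(y)<\delta(z^{(1)})$ would give $y_2<z^{(1)}_2$ and $g(y)<g(z^{(1)})\le g(z^*)$. The other inequality is symmetric.

Consider an iteration that replaces $z^{(2)}$, the case of $z^{(1)}$ being symmetric. Take $s$ from Lemma 2 at $\bar z$. Then $s<\bar t$. In Step 3, this is the test $\alpha<\bar\lambda$ itself. In Step 2, we have $g(z^{(1)})\ge g(\bar z)$, so $\ell_t(z^{(1)}-\bar z)$ is non-negative at $t=s$ by (1). It is also non-negative at $t_1$ and negative at $\bar t>t_1$, so (A) forces $s<\bar t$.

After the iteration $g(z^*)\ge g(\bar z)$. Hence each $y\in Z$ with $g(y)\ge g(z^*)$ satisfies
$$(s-\bar t)\,\delta(y-\bar z)=\ell_s(y-\bar z)-\ell_{\bar t}(y-\bar z)\ge0,$$
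by (1) and the choice of $\bar z$. Thus $\delta(y)\le\delta(\bar z)$. The left inequality of (2) persists because $g(z^*)$ never decreases. This proves the claim.

Now let $\bar F=F_0$, and let $y\in Z$ lie off the segment. If $g(y)<g(z^*)$, the end point $z^*$ is better than $y$. Otherwise (2) gives a point $p$ of the segment with $\delta(p)=\delta(y)$, that is, $p-y=(\theta,\theta)$ with $\theta\neq0$. Since
$$\theta=\ell_{\bar t}(p-y)=\bar F-\ell_{\bar t}(y)\ge0,$$
we get $g(p)>g(y)$. So each point off the segment is strictly worse than some point on it. By continuity, $g$ attains a maximum on the segment. ∎

A stop in Step 3 is also correct. There $s=\bar t$. If some $y\in Z$ had $g(y)>g(\bar z)$, moving it slightly towards $z^{(1)}$ would give a point with $g>g(\bar z)$ and $\ell_{\bar t}<\bar F$, contrary to (1).

The algorithm is finite. By Lemma 1, the weights at which intervals are split are all distinct. For all but finitely many weights, the only optimum on $Z$ is a vertex, so only finitely many points ever serve as end points. Each splitting weight is the chord weight of two of these points, so there are finitely many splits.

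## 3. Minimisation of a Bicriterion Quasi-Concave Function

The second problem is
$$\text{Minimise } g(z)\quad\text{subject to } z\in Z. \tag{$P_4$}$$
Here we assume only (i), (ii) and, as Step 0 requires, that both coordinates are bounded below on $Z$.

### Preliminary Results

By (i) and (ii), every finite non-empty $S\subset R^2$ satisfies
$$g(z)\ge\min_{p\in S}g(p)\qquad\text{for } z\in\operatorname{conv}S+R^2_+. \tag{3}$$
The boundedness assumption gives $Z\subseteq\operatorname{conv}V+R^2_+$, where $V$ is the vertex set of $Z$. So $g$ and every $\ell_t$ attain their minima on $Z$ at vertices. Put $\gamma=\min_Z g$.

**LEMMA 3.** *Let $S\subset R^2$ be a finite non-empty set on which $g>\gamma$. There are a weight $\mu$ and an optimal solution $v$ of $P_4$ such that $v$ minimises $\ell_\mu$ on $Z$ and $\ell_\mu(v)<\ell_\mu(p)$ for all $p\in S$.*

*Proof.* Add to $S$ all vertices of $Z$ at which $g>\gamma$. By (3), an optimal solution $y$ of $P_4$ lies outside the closed convex set $\operatorname{conv}S+R^2_+$. Strict separation gives a linear form that is smaller at $y$ than anywhere on this set. Being bounded below on the set, the form has non-negative coefficients, so we may scale it to be some $\ell_\mu$. Let $v$ be a vertex minimising $\ell_\mu$ on $Z$. Then $\ell_\mu(v)\le\ell_\mu(y)<\ell_\mu(p)$ for all $p\in S$. In particular $v\notin S$, so $g(v)=\gamma$. ∎

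### Algorithm 3

Let $H_t$ be the line $\{z\in R^2:\ell_t(z)=\min_Z\ell_t\}$. For weights $t_i<t_j$, the *corner* $h^{(i,j)}$ is the point where $H_{t_i}$ and $H_{t_j}$ meet.

*Step 0:* Put $t_1=0$, $t_2=1$, and let $z^{(k)}$ minimise $\ell_{t_k}$ on $Z$ for $k=1,2$. If these points agree in a coordinate, one of them minimises both coordinates and is optimal; stop. Otherwise put $W=\{(1,2)\}$ and $r=2$.

*Step 1:* Let $z^*$ be one of $z^{(1)},z^{(2)}$ with the smaller value of $g$.

*Step 2:* Remove any pair $(i,j)$ from $W$ and increase $r$ by one. Let $t_r$ be the chord weight of $z^{(i)},z^{(j)}$, and let $z^{(r)}$ minimise $\ell_{t_r}$ on $Z$. If $z^{(i)}$ and $z^{(j)}$ lie on $H_{t_r}$, discard $z^{(r)}$ and go to Step 5.

*Step 3:* Add $(i,r)$ and $(r,j)$ to $W$ and compute their corners. If $g(z^{(r)})<g(z^*)$, put $z^*=z^{(r)}$.

*Step 4:* Delete from $W$ every pair whose corner $h$ has $g(h)\ge g(z^*)$.

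*Step 5:* The iteration ends. If $W$ is empty, output $z^*$ and stop. Otherwise go to Step 2.

Our Steps 3 and 4 together have the same effect as Steps 3–6 of [9]. The last step in [9] is printed with a return to Step 1, which would reset $z^*$. We read it as a return to Step 2, as the description accompanying that algorithm requires.

### Validity of the Algorithm

By Lemma 1 and induction, each $(i,j)\in W$ has $t_i<t_j$ and $z^{(i)}\ne z^{(j)}$, so all steps are defined. Put
$$E^\circ_{ij}=\{z\in Z: z\text{ minimises }\ell_t\text{ on }Z\text{ for some }t\text{ with }t_i<t<t_j\}.$$
The set $E_{ij}$ of [9] is the union of $E^\circ_{ij}$ and two further sets. The following statement therefore contains Theorem 2 of [9].

**THEOREM 2.** *Under the assumptions of this section, whenever an iteration ends, the set $\{z^*\}\cup\bigcup_{(i,j)\in W}E^\circ_{ij}$ contains an optimal solution of $P_4$.*

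*Proof.* Consider the run up to the end of a given iteration, and suppose that $z^*$ is then not optimal. So $g>\gamma$ at every point $z^{(k)}$ found and not discarded in Step 2, including every earlier $z^*$. Let $S$ consist of these points and of all corners computed so far at which $g>\gamma$. Take $\mu$ and $v$ from Lemma 3. Then
$$t'\le\mu\le t''\quad\Rightarrow\quad\text{no point of }S\text{ lies on both }H_{t'}\text{ and }H_{t''}. \tag{4}$$
Indeed, such a point $p$ would have $\ell_t(v-p)\ge0$ at $t'$ and $t''$, hence at $\mu$ by (A), contrary to Lemma 3.

Say that $(i,j)$ *encloses* $\mu$ if $t_i\le\mu\le t_j$. The initial pair does so, and neither way of leaving $W$ can lose $\mu$:

- Step 4 never deletes an enclosing pair. By (4) its corner $h$ is not in $S$, so $g(h)\le\gamma<g(z^*)$.
- If Step 2 removes an enclosing pair $(i,j)$, then $(i,r)$ or $(r,j)$ encloses $\mu$. By (4), $z^{(i)}\notin H_{t_r}$ in the first case and $z^{(j)}\notin H_{t_r}$ in the second. So Step 3 is reached and adds an enclosing pair.

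Thus $W$ contains an enclosing pair $(i,j)$ at the end of the given iteration. Neither $z^{(i)}$ nor $z^{(j)}$ minimises $\ell_\mu$, since both are in $S$. Hence $t_i<\mu<t_j$, and $v\in E^\circ_{ij}$. ∎

As in Section 2, there are only finitely many splits, and every other iteration shrinks $W$. So the algorithm stops with $W$ empty, and by Theorem 2 its output is optimal.

### Discrete Case

Let $A$ be totally unimodular and $b$ integral, and let each linear program return a vertex of $K$. The preimage of the final $z^*$ is then integral. Being optimal on $K$, it is optimal among the integral points of $K$, as observed in [9].

## 4. Discussion

The proof of Theorem 1 replaces Lemmas 1–7 of [9]. Once Steps 2 and 3 are both recognised as the comparison of $s$ with $\bar t$, one subtraction gives the invariant (2). Measuring position by $\delta$ removes the separate treatment of alternative optima at the end weights. It also places every optimal solution on the final segment, whereas the argument of [9] produces one.

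The proof of Theorem 2 replaces Lemmas 9–14 of [9]. It needs no ordering of the efficient points, no enclosing triangle and no decomposition of $E_{ij}$. The three cases of Lemma 14 and the four cases of the final induction in [9] disappear, because (4) handles both ways in which a pair can leave $W$.

We know of no proof of these two theorems other than that of [9]. The closest later arguments concern different algorithms. Bökler et al. [2] prove that chord search without pruning, using a lexicographic solver, lists all efficient extreme points. Ciripoi, Löhne and Weißing [3] minimise a monotone quasi-concave function by maintaining all vertices of an outer polyhedron. The standard bound (3) and the existence of an optimal vertex appear there as Proposition 5 and Corollary 6. To apply that approach to Algorithm 3, one must still match the corners with the vertices of an outer polyhedron and account for the discarded pairs. The proof above avoids both tasks.

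Lemma 3 is a variant of the parametric characterisation of Katoh and Ibaraki [7]. For general feasible sets, such a linearisation can fail without semicontinuity; see Han, Li and Li [6]. No continuity is needed here because the optimum is separated from only finitely many points, namely vertices of $Z$ and points that the algorithm has already computed.

## REFERENCES

[1] ANEJA, Y.P. AND NAIR, K.P.K. (1979), Bicriteria transportation problem, *Management Science*, **25**, 73–78.

[2] BÖKLER, F., EHRGOTT, M., MORRIS, C. AND MUTZEL, P. (2016), Output-sensitive complexity of multiobjective combinatorial optimization, arXiv:1610.07204.

[3] CIRIPOI, D., LÖHNE, A. AND WEISSING, B. (2018), A vector linear programming approach for certain global optimization problems, arXiv:1705.02297.

[4] EISNER, M.J. AND SEVERANCE, D.G. (1976), Mathematical techniques for efficient record segmentation in large shared databases, *Journal of the ACM*, **23**, 619–635.

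[5] GEOFFRION, A.M. (1967), Solving bicriterion mathematical programs, *Operations Research*, **15**, 39–54.

[6] HAN, S., LI, L. AND LI, Y. (2026), A geometric perspective on polynomially solvable convex maximization, arXiv:2604.27427.

[7] KATOH, N. AND IBARAKI, T. (1987), A parametric characterization and an ε-approximation scheme for the minimization of a quasiconcave program, *Discrete Applied Mathematics*, **17**, 39–66.

[8] MEGIDDO, N. (1979), Combinatorial optimization with rational objective functions, *Mathematics of Operations Research*, **4**, 414–424.

[9] PRASAD, V.R., ANEJA, Y.P. AND NAIR, K.P.K. (1990), Optimization of bicriterion quasi-concave function subject to linear constraints, *Opsearch*, **27**, No. 2.

[10] ROCKAFELLAR, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton.
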